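\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spann}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vH}{\vec{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of Superintegrability of Sub-Riemannian Problems on Unimodular 3D Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geodesic flows of left-invariant contact sub-Riemannian structures on unimodular 3D Lie groups are studied. A short proof is given of the theorems of Mashtakov and Sachkov on Liouville integrability and superintegrability of these flows. All statements on independence of integrals are deduced from one Poisson bracket.
\end{abstract}

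\section{Introduction}

Consider a connected Lie group $G$ of dimension 3, and identify its Lie algebra $L$ with the space of left-invariant vector fields. Take $f_1, f_2 \in L$ such that
\begin{equation}\label{f0}
f_0 = [f_2,f_1], \qquad f_1, \qquad f_2
\end{equation}
is a basis of $L$. Declaring $f_1$, $f_2$ orthonormal, we get a left-invariant contact sub-Riemannian (SR) structure on $G$, and every such structure arises in this way. Its geodesics are the locally optimal trajectories of the problem
\begin{equation}\label{problem}
\dot q = u_1 f_1(q) + u_2 f_2(q), \qquad q \in G, \qquad \int_0^{t_1} \sqrt{u_1^2+u_2^2}\,dt \to \min
\end{equation}
with fixed endpoints. We assume that $G$ is unimodular, i.e., $\tr \ad f = 0$ for all $f \in L$.

The geodesics are governed by a Hamiltonian system on $T^*G$, whose integrability has been proved several times. B.~Kruglikov \cite[Sec.~4]{krug} established Liouville integrability for all 3D groups by going through the Bianchi list, with independence of the integrals to be checked in each case. A shorter version is given in \cite[App.~A]{KVL}; depending on the group, it uses a Casimir function or a pair of commuting right-invariant Hamiltonians. A.~Bolsinov and J.~Bao \cite{BB} derived Liouville integrability for arbitrary left-invariant Hamiltonians from the dimension of coadjoint orbits. For unimodular groups, A.~Mashtakov and Yu.~Sachkov \cite{MS} obtained a more detailed result: five explicit integrals, a relation between them, a family of independent triples in involution, and superintegrability with an explicit domain of independence. They compute derivatives of right-invariant fields in adapted coordinates on $G$, evaluate two Jacobians over the identity, and use analyticity.

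Here we prove both theorems of \cite{MS} in full, with no coordinates on $G$, Jacobians, analyticity, or classification of Lie algebras. We exhibit one vector field that preserves all right-invariant Hamiltonians but not the SR Hamiltonian (Lemma~\ref{lem}). This gives four independent integrals, and the triples in involution are then handled by linear algebra. As a by-product, the sufficient conditions of \cite{MS} for independence of a triple are replaced by a necessary and sufficient one.

The ingredients are known, and only their arrangement is claimed as new. The integrals are those of \cite{krug, MS}, analogous to the classical integrals of the Euler top. The use of two mutually commuting families, invariant functions and components of the momentum map, is standard in noncommutative integrability \cite{MF, BJ}. Lemma~\ref{lem} is a pointwise form of the remark in \cite[App.~A]{KVL} that the Hamiltonian would be bi-invariant if it depended on the right-invariant integrals. Our proof of the relation between the integrals is a variant of L.~Lokutsievskiy's argument in \cite{MS}.

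We use the following terminology. Functions are independent at a point if their differentials there are linearly independent. Let $M$ be a symplectic manifold of dimension $2d$, and let $\Phi = (\Phi_1 = H, \Phi_2, \dots, \Phi_{2d-n})$ be smooth integrals of a Hamiltonian field $\vH$, independent on an open dense subset of $M$. The field $\vH$ is \emph{Liouville integrable} if such a collection exists with $n = d$ and all $\{\Phi_i,\Phi_j\} = 0$. It is \emph{superintegrable} \cite{nekh, MF} if such a collection exists with
\begin{equation}\label{super}
\{\Phi_i,\Phi_j\} = P_{ij}\circ \Phi, \qquad \operatorname{rank}(P_{ij}) = 2d-2n,
\end{equation}
where $P_{ij}$ are functions on $\Phi(M)$ and the rank condition holds on an open dense subset of $\Phi(M)$.

\section{Hamiltonian system for geodesics}\label{sec:left}

The frame \eqref{f0} can be chosen so that
\begin{equation}\label{table}
[f_2,f_1] = f_0, \qquad [f_1,f_0] = (\chi+\kappa) f_2, \qquad [f_2,f_0] = (\chi-\kappa) f_1
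\end{equation}
with real constants $\chi$, $\kappa$. This normal form is due to A.~Agrachev and D.~Barilari \cite{AB}, and we include a verification for completeness. For $i = 1,2$ the $f_0$-component of $[f_i,f_0]$ equals $\tr\ad f_i = 0$. So $A = \ad f_0$ restricts to a traceless operator on the Euclidean plane $\spann(f_1,f_2)$. The quadratic form $(Av,v)$ has opposite values at $f_1$ and $f_2$, hence vanishes at some unit vector. Rotate the pair $f_1, f_2$ so that $f_1$ becomes this vector. Then $f_0$ is unchanged and $A$ has zero diagonal, which is \eqref{table}. The usual normalization $\chi \geq 0$ will not be needed.

A vector field $X$ on $G$ defines the function $h_X(\lambda) = \langle \lambda, X\rangle$ on $T^*G$. We write $\vec a$ for the Hamiltonian field of a function $a$, and $\{a,b\} = \langle db, \vec a\rangle$. Two textbook facts will be used \cite{AS}: $\{h_X,h_Y\} = h_{[X,Y]}$, and the flow of $\vec h_X$ is the cotangent lift of the flow of $X$.

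Put $h_i = h_{f_i}$. By the Pontryagin maximum principle, geodesics of problem \eqref{problem}, parameterized by arclength, are projections of trajectories of the field $\vH$, where
$$
H = \tfrac12 (h_1^2+h_2^2).
$$
With the notation $(c_0,c_1,c_2) = (1,\ \kappa-\chi,\ \kappa+\chi)$, table \eqref{table} gives
\begin{equation}\label{hh}
\{h_j,h_i\} = c_k h_k \qquad \text{for each cyclic permutation $(i,j,k)$ of $(0,1,2)$}.
\end{equation}
Introduce the functions
$$
C_l = 2\sum_{i=0}^2 c_i h_i^2, \qquad E = C_l - 4\kappa H = 2h_0^2 - 2\chi(h_1^2-h_2^2).
$$
The first one is a Casimir function on $L^*$, since by \eqref{hh}
\begin{equation}\label{cas}
\{C_l,h_i\} = 4c_jh_j\cdot c_kh_k - 4c_kh_k\cdot c_jh_j = 0, \qquad i = 0,1,2.
\end{equation}

\section{Right-invariant integrals}\label{sec:right}

Let $e_0$, $e_1$, $e_2$ be the images of $f_0$, $f_1$, $f_2$ under the diffeomorphism $q \mapsto q^{-1}$. They form a right-invariant frame with the same table \eqref{table}, and $e_i(\Id) = -f_i(\Id)$. The flows of $e_i$ and $f_j$ consist of left and right translations respectively, so $[e_i,f_j] = 0$. Hence the functions $g_i = h_{e_i}$ satisfy
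\begin{gather}
\{g_2,g_1\} = g_0, \qquad \{g_1,g_0\} = (\chi+\kappa) g_2, \qquad \{g_2,g_0\} = (\chi-\kappa) g_1, \label{gg}\\
\{h_i,g_j\} = 0, \qquad i,j = 0,1,2. \label{hg}
\end{gather}

Both theorems below rest on the following observation.

\begin{lemma}\label{lem}
The functions $H$, $g_0$, $g_1$, $g_2$ are independent at every point of the open dense set $U = \{\lambda \in T^*G \mid h_0(\lambda) h_1(\lambda) \neq 0\}$.
\end{lemma}

\begin{proof}
The functions $g_0$, $g_1$, $g_2$ are linear coordinates on each fiber $T_q^*G$, so their differentials are independent everywhere. These differentials vanish on the vector $\vec h_2$ by \eqref{hg}. On $U$ the differential $dH$ does not, since
$$
\langle dH, \vec h_2\rangle = \{h_2,H\} = h_1\{h_2,h_1\} = h_0h_1.
$$
Thus $dH$ is not a linear combination of $dg_0$, $dg_1$, $dg_2$.
\end{proof}

\section{Liouville integrability}

\begin{theorem}\label{th1}
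\begin{itemize}
\item[$(1)$] The functions $H$, $E$, $g_0$, $g_1$, $g_2$ are integrals of $\vH$. Apart from \eqref{gg}, all their Poisson brackets vanish.
\item[$(2)$] They satisfy the relation
\begin{equation}\label{rel}
4\kappa H + E = 2\left(g_0^2 + (\kappa-\chi) g_1^2 + (\kappa+\chi) g_2^2\right),
\end{equation}
both sides of which are Casimir functions.
\item[$(3)$] Let $g = \alpha_0g_0+\alpha_1g_1+\alpha_2g_2$, where $\alpha = (\alpha_0,\alpha_1,\alpha_2) \in \R^3\setminus\{0\}$. The integrals $H$, $E$, $g$ are in involution. They are independent on an open dense subset of $T^*G$ if and only if
\begin{equation}\label{cond}
(\chi,\kappa,\alpha_1,\alpha_2) \neq (0,0,0,0).
\end{equation}
In particular, this holds if $\chi \neq 0$ or $\alpha_1^2+\alpha_2^2 \neq 0$, and $\vH$ is always Liouville integrable.
\end{itemize}
\end{theorem}

\begin{proof}
$(1)$ Both $H$ and $E$ are functions of $h_0$, $h_1$, $h_2$, so they commute with all $g_j$ by \eqref{hg}. Also $\{H,E\} = \{H,C_l\} = 0$ by \eqref{cas}.

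$(2)$ We must show that $C_l = C_r$, where $C_r = 2\sum c_ig_i^2$. The difference $C_l - C_r$ vanishes on $T^*_{\Id}G$, because $g_i = -h_i$ there. By \eqref{cas} and \eqref{hg}, it is preserved by the flow of each $\vec h_i$, and this flow maps $T_q^*G$ onto $T^*_{q\exp(tf_i)}G$. The three subgroups $\exp(\R f_i)$ generate the connected group $G$, so $C_l - C_r$ vanishes on every fiber. The function $C_l = C_r$ commutes with all $h_i$ and all $g_i$, again by \eqref{cas} and \eqref{hg}.

$(3)$ The involution property is contained in item $(1)$. By \eqref{rel},
$$
dE = -4\kappa\, dH + 4\sum c_ig_i\,dg_i, \qquad dg = \sum \alpha_i\,dg_i.
$$
So, by Lemma~\ref{lem}, the functions $H$, $E$, $g$ are dependent at a point of $U$ exactly when
\begin{equation}\label{line}
(c_0g_0,\ c_1g_1,\ c_2g_2) \in \R\alpha.
\end{equation}
Condition \eqref{line} defines a linear subspace in each fiber $T_q^*G$. This subspace is the whole fiber if and only if the image of $\diag(1,\kappa-\chi,\kappa+\chi)$ lies in the line $\R\alpha$, that is, if and only if $\chi=\kappa=\alpha_1=\alpha_2=0$. In that case $H$, $E$, $g$ are dependent throughout $U$. Otherwise they are independent in each fiber outside three proper subspaces, given by $h_0 = 0$, $h_1 = 0$, and \eqref{line}. The set of independence, which is always open, is therefore dense.
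\end{proof}

\section{Superintegrability}

Only the rank condition in \eqref{super} remains to be checked.

\begin{theorem}\label{th2}
The integrals $\Phi = (H,g_0,g_1,g_2)$ are independent wherever $h_0h_1 \neq 0$, and they satisfy \eqref{super} with $d = 3$, $n = 2$. Thus $\vH$ is superintegrable.
\end{theorem}

\begin{proof}
Independence is Lemma~\ref{lem}. By \eqref{gg} and \eqref{hg}, we have $\{\Phi_i,\Phi_j\} = P_{ij}\circ\Phi$ with linear functions $P_{ij}$. The $4\times4$ matrix $(P_{ij})$ is skew-symmetric and its first row is zero, so its rank is 0 or 2. Since $\{g_2,g_1\} = g_0$, the rank is 2 on the open subset of $\Phi(T^*G)$ where the coordinate $g_0$ is nonzero. This subset is dense in $\Phi(T^*G)$, being the image of the dense set $\{g_0\neq0\} \subset T^*G$ under the continuous map $\Phi$.
\end{proof}

\section{Conclusion}

Theorems~\ref{th1} and~\ref{th2} contain Theorems 1 and 2 of \cite{MS}. Criterion \eqref{cond} also admits the triple $H$, $E$, $g_0$ for $\chi = 0$, $\kappa \neq 0$, which is not covered there.

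The key equality $\{h_2,H\} = h_0h_1$ comes from the contact condition \eqref{f0} alone. For this reason the argument also applies when $G$ is not unimodular:
\begin{itemize}
\item Lemma~\ref{lem} and Theorem~\ref{th2} hold with the same proofs, since the brackets $\{g_i,g_j\}$ are still linear in $g_0$, $g_1$, $g_2$, and still $\{g_2,g_1\} = g_0$.
\item The kernel $K$ of the linear form $\tr\ad$ contains $[L,L]$, so it is a 2-dimensional ideal. For $f \in K$ we have $\tr(\ad f|_K) = \tr\ad f = 0$, which in dimension 2 forces $K$ to be abelian. A basis of $K$ gives two commuting right-invariant integrals, as in \cite{krug}. By Lemma~\ref{lem}, together with $H$ they are independent on $U$, so $\vH$ is Liouville integrable.
\end{itemize}

\end{document}
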